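\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sz}[1]{\langle #1\rangle}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Finite Gaussian Mixtures in Infinite Dimension\\ Can Have a Closed Curve of Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
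\maketitle

\begin{abstract}
Finite Gaussian mixtures on $\R^d$ have finitely many critical points. We show that this theorem does not extend to Hilbert space: there is a finite mixture of mutually equivalent Gaussian measures whose global modes form a closed curve. The precision operators can be taken arbitrarily close to the identity in any given Schatten class, at the cost of a larger number of components. Finiteness does persist for two components, and for perturbations of the identity whose singular values decay fast enough, but no polynomial rate of decay suffices.
\end{abstract}

\section{Introduction}

Gaussian mixtures on function spaces serve as priors, as approximations to posteriors, and as models for functional data \citep{Lemm1999,Pinski2015,Lopez2026}. The counterpart of the mixture density in this setting is
\begin{align}
f(x)=\sum_{i=1}^k w_i\exp\Bigl(-\tfrac12\langle x-\mu_i,(I+K_i)(x-\mu_i)\rangle\Bigr),
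\qquad x\in\HH,\quad k\in\mathbb{N}.
\label{eq:mixture}
\end{align}
Here $\HH$ is a real separable Hilbert space, $w_i>0$, $\mu_i\in\HH$, and each precision operator $I+K_i$ is bounded, self-adjoint and positive, with a bounded inverse. For $\HH=\R^d$ this is the general Gaussian mixture density. In infinite dimension, $\HH$ plays the role of the Cameron--Martin space and $-\log f$ that of the Onsager--Machlup functional.

In $\R^d$, two components can already produce $d+1$ modes \citep{RayRen2012}, and the general upper bounds of \citet{AEH2019} and \citet{Nguyen2026} were obtained before the number of modes was known to be finite. \citet{Wang2026} proved that the critical set $\Crit(f)$ is finite for homoscedastic mixtures, using the transcendence theorem of \citet{Ax1971}. \citet{Okuno2026} and \citet{AR2026} extended this to arbitrary covariance matrices. The latter paper also exhibits densities with a continuum of modes, but these have a negative weight or a non-quadratic exponent.

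The critical points of a homoscedastic mixture lie in the convex hull of its centers, so Wang's theorem holds in every Hilbert space. It is natural to expect the same of the heteroscedastic theorem, at least when the components are mutually equivalent.

\subsection{Main result}
We show that the heteroscedastic theorem fails in infinite dimension, even arbitrarily close to homoscedasticity. Write $s_1(K)\ge s_2(K)\ge\cdots$ for the singular values of a compact operator $K$.

\begin{theorem}[A closed curve of modes]
\label{thm:main}
Let $\dim\HH=\infty$, $0<p\le1$ and $0<\varepsilon<1/2$. There is a finite mixture \eqref{eq:mixture} with compact $K_i$ satisfying
\begin{align}
\sum_{j\ge1}s_j(K_i)^p\le\varepsilon\qquad(i=1,\dots,k)
\label{eq:schatten}
\end{align}
whose set of global maximizers is a smooth simple closed curve. The number $k$ depends on $p$ and $\varepsilon$, while the number of distinct $K_i$ is at most a constant $J$ depending only on $p$.
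\end{theorem}

A point $x$ is a \emph{strong mode} of a probability measure $\pi$ if $\pi(B_r(x))/\sup_y\pi(B_r(y))\to1$ as $r\to0$, where $B_r$ denotes a ball of radius $r$. This is the standard notion of a maximum a posteriori estimator in function space \citep{Dashti2013}.

\begin{corollary}\label{cor:measure}
There is a finite mixture of mutually equivalent Gaussian measures on a separable Hilbert space whose set of strong modes is a smooth simple closed curve.
\end{corollary}

The construction also gives a lower bound in finite dimension.

\begin{corollary}\label{cor:finite}
For $p,\varepsilon$ as in Theorem~\ref{thm:main} there are $k$ and $C$ with the following property. For every large $d$, some $k$-component mixture on $\R^d$ satisfying \eqref{eq:schatten}, $|\mu_i|\le C$ and $1/C\le w_i\le C$ has at least $d^{1/4}/C$ local maxima.
\end{corollary}

In the other direction, the finite-dimensional theorem extends somewhat beyond finite rank.

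\begin{theorem}[Where finiteness persists]\label{thm:positive}
There is a universal sequence $\varepsilon_d>0$ such that $\Crit(f)$ is finite whenever
\textup{(i)} $k=2$, or
\textup{(ii)} the $K_i$ are compact and $\max_i s_d(K_i)\le\varepsilon_d$ for infinitely many $d$.
\end{theorem}

Since \eqref{eq:schatten} implies $s_d(K_i)\le d^{-1/p}$, no power of $1/d$ can serve as $\varepsilon_d$. Our proofs give explicit values neither for $\varepsilon_d$ nor for $k$.

\begin{remark}\label{rem:why}
A critical point is recovered from its posterior component probabilities by inverting an average of the precisions \citep{RayLindsay2005}. In $\R^d$ this map is rational, which is the key step of \citet{Okuno2026}. Along a critical curve the logarithms of the probabilities would then be rational in the probabilities, and Ax's theorem forbids this. For compact $K_i$ the inverse is still globally meromorphic, so the branching of the logarithm remains an obstacle. We avoid it by using a properly embedded complex curve on which the probabilities have single-valued logarithms. For earlier constructions of proper holomorphic curves omitting lines, see \citet{FG2001}.
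\end{remark}

Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:rest} proves the other statements.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first construct a curve along which holomorphic functions of moderate growth have very rapidly convergent Fourier expansions. Taking the Fourier modes as coordinates of $\HH$ lets us prescribe values and gradients along the curve by quadratic polynomials. We then approximate a function with a curve of maximizers by a finite mixture, and cancel the error on the curve exactly.

Throughout, $\ii=\sqrt{-1}$, and $C,c$ are positive constants that may change from line to line. We write $|\cdot|$ for Euclidean and Hilbert norms, except that $|N|=\sum_\ell|N_\ell|$ for $N\in\Z^4$. The standard basis of $\Z^4$ is $e_1,\dots,e_4$.

\subsection{The curve}

Let $\D$ be the open unit disc, and put $\delta(z)=1-\max(|z_1|,|z_2|)$ on $\D^2$. Let $\A$ be the algebra of holomorphic functions $g$ on $\D^2$ with $|g|\le\exp(C\delta^{-2})$ for some $C$. By Cauchy's estimate, $\A$ is closed under differentiation. If $g\in\A$ has no zeros, the Borel--Carath\'eodory inequality and Cauchy's estimate give
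\begin{align}
\log g=O(\delta^{-3}),\qquad \nabla\log g=O(\delta^{-4}).
\label{eq:log}
\end{align}
In particular $\log g\in\A$. Define $\|g\|=\sup_{\D^2}|g|\exp(-\delta^{-3})$. Then
\begin{align}
\|g(r\,\cdot)\|\le\|g\|<\infty\quad(0<r<1),\qquad
\lim_{r\to1}\|g-g(r\,\cdot)\|=0\qquad(g\in\A).
\label{eq:dilate}
\end{align}
Indeed, $\delta(rz)\ge\delta(z)$, the convergence is uniform on compact sets, and $\exp(C\delta^{-2}-\delta^{-3})\to0$ as $\delta\to0$.

Let $\tau:\D\to\CC\setminus\{\pm\ii\}$ be the universal covering map with $\tau(0)=0$ and $\tau'(0)>0$. By uniqueness, $\tau$ is odd and real on $(-1,1)$, where $\tau'>0$. Put
\[
\vartheta=\tfrac23\arctan\tau=\frac{\log(1+\ii\tau)-\log(1-\ii\tau)}{3\ii},\qquad\vartheta(0)=0.
\]
Schottky's theorem gives $\log^+|\tau(z)|\le C/(1-|z|)$. Hence $|\vartheta(z)|\le C/(1-|z|)^2$, again by Borel--Carath\'eodory. A local inverse of $\tau$ is defined on the largest disc about $\tau(z)$ that avoids $\pm\ii$, so the Schwarz--Pick lemma yields
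\begin{align}
(1-|z|^2)|\tau'(z)|\ge\min_\pm|1\pm\ii\tau(z)|\ge e^{-3|\im\vartheta(z)|}.
\label{eq:pick}
\end{align}
The second inequality holds because the larger of the two numbers $|1\pm\ii\tau|$ is at least $1$, and the smaller divided by the larger is $e^{-3|\im\vartheta|}$.

On $(-1,1)$, the function $\tau'$ is even and at least $1/(1-z^2)$. We may therefore fix $B>0$ so large that $\phi(z)=\tau'(z)e^{Bz^2}$ attains its minimum on $(-1,1)$ only at $0$, with $\phi''(0)>0$. For $c_0$ slightly larger than $\phi(0)^2$, set
\[
W(z)=\phi(z_1)\phi(z_2)/c_0,\qquad \Gamma=\{z\in(-1,1)^2:W(z)=1\}.
\]
The function $W$ tends to infinity at the boundary of the square. By the Morse lemma, $\Gamma$ is a smooth simple closed curve on which $\nabla W\ne0$. Finally, put
\[
\theta(z)=(\vartheta(z_1),\vartheta(z_2),z_1,z_2),\qquad
\sz{\zeta}=\max_\ell\max(|\zeta_\ell|,|\zeta_\ell|^{-1})\quad\text{for }\zeta\in(\CC^*)^4.
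\]
The functions $W$ and $e^{\pm\ii\theta_\ell(z)}$ are zero-free elements of $\A$. Multiplying \eqref{eq:pick} for $z_1$ and $z_2$ gives the estimate on which the construction rests:
\begin{align}
z\in\D^2,\ |W(z)|\le2\quad\Longrightarrow\quad\delta(z)^{-1}\le C\sz{e^{\ii\theta(z)}}^6.
\label{eq:proper}
\end{align}

\subsection{Fourier expansions along the curve}

\begin{lemma}\label{lem:fourier}
For every holomorphic $g$ on $\D^2$ with $\|g\|<\infty$ there is a series $\hat g(\theta)=\sum_{N\in\Z^4}g_Ne^{\ii N\cdot\theta}$ with
\[
|g_N|\le C\|g\|\,(|N|!)^{-1/60},
\]
where $C$ is independent of $g$, such that for all $z\in\Gamma$,
\[
\hat g(\theta(z))=g(z),\qquad(\nabla\hat g)(\theta(z))=(0,0,\partial_1g(z),\partial_2g(z)).
\]
\end{lemma}

\begin{proof}
We use the H\"ormander--Bombieri method of singular weights. It rests on the following result \citep[Theorem~4.4.2]{Hormander1990}. If $\psi$ is plurisubharmonic on a pseudoconvex open subset of $\CC^4$ and $\beta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\beta|^2e^{-\psi}<\infty$, then $\bar\partial u=\beta$ has a solution with
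\begin{align}
\int|u|^2e^{-\psi}(1+|\zeta|^2)^{-2}\le\int|\beta|^2e^{-\psi}.
\label{eq:hormander}
\end{align}

We work on $(\CC^*)^4$. On the open set where $(\zeta_3,\zeta_4)=(e^{\ii z_1},e^{\ii z_2})$ for a necessarily unique $z\in\D^2$, define
\[
h(\zeta)=\bigl(\zeta_1e^{-\ii\vartheta(z_1)}-1,\ \zeta_2e^{-\ii\vartheta(z_2)}-1,\ W(z)-1\bigr),
\]
and let $\mathcal K=\{|h|\le1/2\}$. On $\mathcal K$ we have $\sz{e^{\ii\theta(z)}}\le2\sz\zeta$, so \eqref{eq:proper} gives $\delta(z)^{-1}\le C\sz\zeta^6$. Hence $\mathcal K$ is closed in $(\CC^*)^4$. Together with \eqref{eq:log}, this bound also gives
\[
|\nabla h|\le C\sz\zeta^{24},\qquad|g(z)|\le\|g\|\exp(C\sz\zeta^{18})\qquad\text{on }\mathcal K.
\]

Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/8,\infty)$. Extend $g_*=\chi(|h|^2)g(z)$ and $\psi_0=5\chi(|h|^2)\log|h|^2\le0$ by zero outside $\mathcal K$. The function $\psi_0$ is plurisubharmonic where $|h|^2<1/16$. Elsewhere it is smooth, and its Levi form is at least $-C\sz\zeta^{48}$ because $h$ is holomorphic. With $\Theta=\sum_\ell(|\zeta_\ell|^2+|\zeta_\ell|^{-2})$, the Levi form of $\Theta^{25}$ is at least $\sz\zeta^{48}$. Thus $\psi=\psi_0+C_1\Theta^{25}$ is plurisubharmonic for large $C_1$.

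The form $\beta=\bar\partial g_*$ is supported in $\{1/16\le|h|^2\le1/8\}$, where $\psi_0$ is bounded. Hence $\int|\beta|^2e^{-\psi}\le C\|g\|^2$. Take $u$ as in \eqref{eq:hormander}. Then $g_*-u$ is holomorphic on $(\CC^*)^4$. Near a zero $\zeta_0$ of $h$, the function $u$ is holomorphic and $|u|^2|\zeta-\zeta_0|^{-10}$ is integrable. The real dimension is $8$, so $u$ and $\nabla u$ vanish at $\zeta_0$. Consequently $\hat g(\theta)=(g_*-u)(e^{\ii\theta})$ has the required values and derivatives.

The mean value inequality on polydiscs of radii $|\zeta_\ell|/2$ gives $|g_*-u|\le C\|g\|\exp(C\sz\zeta^{50})$. For $N\ne0$, apply Cauchy's estimate on the torus $|\zeta_\ell|=|N|^{\operatorname{sign}(N_\ell)/50}$. This gives $|g_N|\le C\|g\|e^{C|N|}|N|^{-|N|/50}$, which implies the stated bound. For $N=0$ use the unit torus.
\end{proof}

\subsection{Quadratic polynomials with prescribed data}

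Fix an integer $n>1200/p$, and put $J=4\cdot3^n$. The functions $\beta_j(t)=(1+\cos(t-2\pi j/3))/3$, $j=0,1,2$, have sum $1$ and product $(1+\cos3t)/108$, and they span the same space as $1,\cos t,\sin t$. Let $\alpha_1(\theta),\dots,\alpha_J(\theta)$ list the functions
\[
\tfrac14\beta_{j_1}(\theta_\ell)\cdots\beta_{j_n}(\theta_\ell),\qquad 1\le\ell\le4,\quad j_1,\dots,j_n\in\{0,1,2\}.
\]
For the rest of this section, $i$ runs from $1$ to $J$. We have $\sum_i\alpha_i=1$, and we can fix complex numbers $c_i(S)$ such that
\begin{align}
e^{\ii S\cdot\theta}=\sum_ic_i(S)\alpha_i(\theta)\qquad(S=je_\ell,\ |j|\le n).
\label{eq:span}
\end{align}
Write $\alpha_i(z)$ for $\alpha_i(\theta(z))$. These functions lie in $\A$. They have no zeros, because $1+\cos3\vartheta=2/(1+\tau^2)$, and because $1+\cos3t\ne0$ for $|t|<1<\pi/3$. They are therefore positive on $(-1,1)^2$, and $\log\alpha_i\in\A$, where we take the branch that is real on the square.

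Let $\HH_0=\ell^2(\Z^4\setminus\{0\};\CC)$, regarded as a real Hilbert space, and use the convention $x_0=1$. For a polynomial $q$ of degree at most two in countably many real orthonormal coordinates, let $[q]$ be the sum of the $p$th powers of the moduli of its coefficients. This quantity is subadditive, and submultiplicative on products of affine functions. The sum of the moduli of the coefficients is at most $[q]^{1/p}$, so $q$ is continuous if $[q]<\infty$. The map $K\mapsto\sum_js_j(K)^p$ is subadditive for $p\le1$ \citep{McCarthy1967}, and hence
\begin{align}
\sum_js_j(\nabla^2q)^p\le2[q].
\label{eq:hessian}
\end{align}

For each $N\ne0$, choose $\ell$ with $N_\ell\ne0$, and obtain the \emph{parent} $N'$ by moving $N_\ell$ toward zero by $\min(n,|N_\ell|)$. For a small $\eta\in(0,1)$ to be fixed below, define
\[
\kappa_N=\eta(1+|N|)^{-5/p},\qquad\omega_0=1,\qquad\omega_N=\kappa_N\omega_{N'}.
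\]
The chain of parents reaches $0$ in at most $|N|/n+4$ steps, and at least $|N|/(2n)$ of its members have norm at least $|N|/2$. Since $5/(pn)<1/240$, for $N\ne0$ we obtain
\begin{align}
c_\eta(|N|!)^{-1/240}\le\omega_N\le\min\bigl\{\kappa_N,\ (1+|N|/2)^{-5|N|/(2n)}\bigr\}.
\label{eq:omega}
\end{align}
For $\theta\in\R^4$, put $\xi(\theta)=(\omega_Ne^{\ii N\cdot\theta})_{N\ne0}$. This is a smooth map into $\HH_0$. Write $\xi(z)=\xi(\theta(z))$ for real $z$. Define
\[
q_i(x)=\frac12|x|^2+\sum_{N\ne0}\Bigl\{\frac12\kappa_N^2|x_{N'}|^2-\kappa_N\re\bigl(c_i(N-N')x_{N'}\overline{x_N}\bigr)\Bigr\}.
\]
With $C$ independent of $\eta$, we have
\begin{align}
\bigl[q_i-\tfrac12|x|^2\bigr]\le C\eta^p,\qquad\|\nabla^2q_i-I\|_{\mathrm{op}}\le C\eta,\qquad|\nabla q_i(\xi(\theta))|\le C\eta.
\label{eq:qsmall}
\end{align}
By \eqref{eq:span},
\[
\sum_i\alpha_i(\theta)q_i(x)=\frac12\sum_{N\ne0}\bigl|x_N-\kappa_Ne^{\ii(N-N')\cdot\theta}x_{N'}\bigr|^2.
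\]
Every square vanishes at $x=\xi(\theta)$, so
\begin{align}
\sum_i\alpha_i(\theta)\nabla q_i(\xi(\theta))=0.
\label{eq:balance}
\end{align}
Moreover,
\[
q_i(\xi(\theta))=\sum_{N\ne0}\omega_N^2\bigl\{1-\re\bigl(c_i(N-N')e^{-\ii(N-N')\cdot\theta}\bigr)\bigr\}
\]
is a trigonometric polynomial of degree at most $n$. Hence
\[
U_i(z)=-\log\alpha_i(z)-q_i(\xi(z))
\]
extends from the real square to an element of $\A$. From $\sum_i\alpha_i=1$, \eqref{eq:balance} and the identity theorem,
\begin{align}
\sum_i\alpha_i\,dU_i=0\qquad\text{on }\D^2.
\label{eq:dU}
\end{align}

\begin{lemma}\label{lem:correct}
Let $\rho_1,\dots,\rho_J$, $b=(b_1,\dots,b_m)$ and $F=(F_1,\dots,F_m)$ consist of holomorphic functions on $\D^2$ of finite norm that are real on $(-1,1)^2$. Suppose that at every point of $\Gamma$,
\begin{align}
\sum_i\alpha_i\,d\rho_i=\sum_jF_j\,db_j
\label{eq:compatible}
\end{align}
as linear forms on $\CC^2$. Then there are real polynomials $R_i(v,x)$ of degree at most two on $\R^m\times\HH_0$ such that, at $(v,x)=(b(z),\xi(z))$ for each $z\in\Gamma$,
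\[
R_i=\rho_i(z),\qquad\nabla_vR_i=F(z),\qquad\sum_i\alpha_i(z)\nabla_xR_i=0.
\]
Moreover, $[R_i]\le C\bigl(\sum_l\|\rho_l\|+\sum_j(1+\|b_j\|)\|F_j\|\bigr)^p$, with $C$ independent of $\rho,b,F$.
\end{lemma}

\begin{proof}
Put $y_N=x_N/\omega_N$, so that $y_0=1$, and $y_N=e^{\ii N\cdot\theta}$ at $x=\xi(\theta)$. For $g$ as in Lemma~\ref{lem:fourier}, the complex-valued affine function $L_g(x)=\sum_Ng_Ny_N$ satisfies $L_g(\xi(\theta))=\hat g(\theta)$. By \eqref{eq:omega}, $[L_g]\le C\|g\|^p$.

These functions supply the values. To cancel their gradients we use a telescoping sum, as in the adjoint method of optimal control. For each $M\in\Z^4$, fix a shortest lattice path from $0$ to $M$. For $P\in\Z^4$, put
\[
T_i^{P,M}=\sum_{\{N,N+e_\ell\}}\pm\bigl(y_{N+e_\ell}-c_i(e_\ell)y_N\bigr)\,y_{M+P-N-e_\ell}.
\]
The sum runs over the edges of the path, and the sign is $+$ exactly when the edge is traversed from $N$ to $N+e_\ell$. For two functions $a,g$ of finite norm, set $T_i(a,g)=\sum_{P,M}a_Pg_MT_i^{P,M}$. By \eqref{eq:omega}, each of the $|M|$ edges contributes to $T_i^{P,M}$ boundedly many coefficients, of modulus at most
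\[
C\bigl(|M|!\,(|M|+|P|)!\bigr)^{1/240}\le C\,2^{|M|+|P|}(|M|!\,|P|!)^{1/120}.
\]
Lemma~\ref{lem:fourier} therefore gives $[T_i(a,g)]\le C(\|a\|\|g\|)^p$. This also justifies the termwise calculations below.

At $x=\xi(\theta)$, an edge in direction $\ell$ contributes the value $\pm(1-c_i(e_\ell)e^{-\ii\theta_\ell})e^{\ii(M+P)\cdot\theta}$. The signed number of such edges is $M_\ell$. Hence
\begin{align}
T_i(a,g)=-\ii\sum_{\ell=1}^4\bigl(1-c_i(e_\ell)e^{-\ii\theta_\ell}\bigr)\,\hat a(\theta)\,\partial_\ell\hat g(\theta)\qquad\text{at }x=\xi(\theta).
\label{eq:Tvalue}
\end{align}
Averaging over $i$ with weights $\alpha_i(\theta)$ replaces $c_i(e_\ell)$ by $e^{\ii\theta_\ell}$. The first factor of each edge term then vanishes at $\xi(\theta)$, and the differential of that term in $x$ is
\[
\pm e^{\ii(M+P)\cdot\theta}\bigl(e^{-\ii(N+e_\ell)\cdot\theta}dy_{N+e_\ell}-e^{-\ii N\cdot\theta}dy_N\bigr).
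\]
Since $dy_0=0$, the sum along the path is $e^{\ii P\cdot\theta}dy_M$. Thus
\begin{align}
\sum_i\alpha_i(\theta)\,dT_i(a,g)=\hat a(\theta)\,dL_g\qquad\text{at }x=\xi(\theta).
\label{eq:Tgradient}
\end{align}

Now define
\[
R_i=\re\Bigl\{L_{\rho_i}+\sum_{j=1}^m(v_j-L_{b_j})L_{F_j}-\sum_{l=1}^JT_i(\alpha_l,\rho_l)+\sum_{j=1}^mT_i(F_j,b_j)\Bigr\},
\]
and evaluate at $(b(z),\xi(z))$ with $z\in\Gamma$. The factors $v_j-L_{b_j}$ vanish. The values of the $T$-terms cancel, by \eqref{eq:Tvalue}, \eqref{eq:compatible} and the derivative formula in Lemma~\ref{lem:fourier}. So $R_i=\rho_i(z)$, and clearly $\nabla_vR_i=F(z)$. The averaged $x$-differential of the first two terms in braces is $\sum_i\alpha_i\,dL_{\rho_i}-\sum_jF_j\,dL_{b_j}$. By \eqref{eq:Tgradient}, the $T$-terms cancel it. The bound on $[R_i]$ follows from those on $[L_g]$ and $[T_i(a,g)]$.
\end{proof}

\subsection{A model function and its approximation}

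Let $m=J+2$ and $v=(t,u)\in\R^2\times\R^J$. We use $z=\tanh t$ (coordinatewise), $u'=u-U(z)$ and $x'=x-\xi(z)$ as smooth coordinates on $\R^m\times\HH_0$. For a large constant $\Lambda$, define
\begin{align*}
V(v)&=-\sum_i\alpha_i(z)u_i'+\Lambda\sum_i(u_i')^2+\Lambda(W(z)-1)^2,\\
E(v,x)&=V(v)-\log\sum_ie^{-u_i-q_i(x)}.
\end{align*}
The function $V$ extends holomorphically to $\Omega=\{t\in\CC:|\im t|<\pi/4\}^2\times\CC^J$, since $\tanh$ maps this strip onto $\D$. We claim that for small $\eta$ and then large $\Lambda$, at all real points,
\begin{align}
E\ge|u'|^2+(W-1)^2+\tfrac18|x'|^2,\qquad V\ge2|v|^2-C.
\label{eq:model}
\end{align}

Put $X_i=u_i'+q_i(x)-q_i(\xi(z))$, so that $e^{-u_i-q_i(x)}=\alpha_ie^{-X_i}$. By \eqref{eq:qsmall} and \eqref{eq:balance}, the mean $\bar X=\sum_i\alpha_iX_i$ is at least $\sum_i\alpha_iu_i'+|x'|^2/4$. The range $\Delta=\max_iX_i-\min_iX_i$ is at most $2|u'|+C\eta|x'|+C\eta|x'|^2$. Hoeffding's lemma and the trivial bound give
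\[
\log\sum_i\alpha_ie^{-(X_i-\bar X)}\le\min(\Delta^2,\Delta)\le9\bigl(4|u'|^2+C^2\eta^2|x'|^2+C\eta|x'|^2\bigr).
\]
This proves the first inequality for small $\eta$ and $\Lambda\ge37$. We fix such an $\eta$, small enough also that $[q_i-\frac12|x|^2]\le\varepsilon/4$.

For real $z$, \eqref{eq:pick} gives $c_0W(z)\ge\sqrt{1+\tau(z_j)^2}/(1-z_j^2)$ for $j=1,2$. The formula for $\beta_0\beta_1\beta_2$ gives $|U_i|\le C+n\sum_j\log(1+\tau(z_j)^2)$. Hence $|t|+|U|\le CW$, and so $|v|^2\le C+C(W-1)^2+2|u'|^2$. Since $V\ge-|u'|+\Lambda|u'|^2+\Lambda(W-1)^2$, the second inequality holds for large $\Lambda$, which we now fix.

The function $e^{-E}$ would be a finite Gaussian mixture if $e^{-V}$ were one. We approximate $e^{-V}$ by Weierstrass's convolution argument.

\begin{lemma}\label{lem:approx}
There is a sequence of finite Gaussian mixtures $G$ on $\R^m$, each with a common covariance matrix $\sigma^2I$ for some $\sigma\le1/2$, that converges to $e^{-V}$ locally uniformly on $\Omega$. It satisfies $G(v)\le Ce^{-|v|^2}$ on $\R^m$ with a single constant $C$.
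\end{lemma}

\begin{proof}
Fix a compact subset of $\Omega$, and for $v$ in it consider
\[
\int_{[-L,L]^m}e^{-V(\mu)}(2\pi\sigma^2)^{-m/2}\exp\Bigl(-\frac1{2\sigma^2}\sum_j(v_j-\mu_j)^2\Bigr)d\mu.
\]
Since $\Omega$ is a product of convex domains, we may replace the $j$th segment by the broken line from $-L$ through $v_j$ to $L$. Fix $L$ so large that all these lines run from left to right with slopes of modulus at most $1/2$. On them $\re(v_j-\mu_j)^2\ge\frac35|v_j-\mu_j|^2$. As $\sigma\to0$, the kernel therefore has bounded $L^1$ norm, concentrates at $v$, and has integral tending to $1$. The displayed integral thus tends to $e^{-V(v)}$ uniformly on the compact set.

For real $v$ and $\sigma\le1/2$, the integral is at most $Ce^{-|v|^2}$ by \eqref{eq:model}, with $C$ independent of $L$ and $\sigma$. Its Riemann sums over the real cube are finite mixtures with positive weights. They converge uniformly on the compact set. Because $1/(2\sigma^2)>1$, they also converge uniformly on $\R^m$ after multiplication by $e^{|v|^2}$. Exhausting $\Omega$ by compact sets finishes the proof.
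\end{proof}

\subsection{Exact correction}

Put $\nu(z)=(\artanh z,U(z))$ and $\nu^r(z)=\nu(rz)$. By \eqref{eq:dU},
\begin{align}
V(\nu(z))=\Lambda(W(z)-1)^2,\qquad(\nabla V)(\nu(z))=\bigl(\Lambda\nabla_t(W-1)^2,\,-\alpha(z)\bigr),
\label{eq:Vjet}
\end{align}
where $\partial/\partial t_j=(1-z_j^2)\partial/\partial z_j$. The coordinates of $\nu$ and of the functions in \eqref{eq:Vjet} lie in $\A$.

For $0<r<1$, the set $\nu^r(\D^2)$ is relatively compact in $\Omega$. By Lemma~\ref{lem:approx}, we can choose mixtures $G_r$, tending to $e^{-V}$ locally uniformly as $r\to1$, with the following property. The function $V_r=V-\log(G_re^V)$, with the principal logarithm, is holomorphic near $\nu^r(\D^2)$ and satisfies $|V_r-V|+|\nabla V_r-\nabla V|\le1-r$ there. At real points, $V_r=-\log G_r$. On $\D^2$, define
\begin{align*}
\rho_i(z)&=U_i(z)-U_i(rz)+V(\nu(z))-V_r(\nu^r(z)),\\
F(z)&=(\nabla V)(\nu(z))-(\nabla V_r)(\nu^r(z)).
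\end{align*}
By \eqref{eq:dilate}, $\|\rho_i\|\to0$ and $\|F_j\|\to0$ as $r\to1$, while $\|\nu_j^r\|$ stays bounded. At points of $\Gamma$, equations \eqref{eq:dU} and \eqref{eq:Vjet} give
\[
\sum_i\alpha_i\,d\rho_i=-\sum_i\alpha_i(z)\,d\bigl(U_i(rz)\bigr)-d(V_r\circ\nu^r)=\sum_jF_j\,d\nu_j^r.
\]
Lemma~\ref{lem:correct}, with $b=\nu^r$, thus provides polynomials $R_i$ with $[R_i]\to0$ as $r\to1$. Our mixture is
\begin{align}
f_r(v,x)=G_r(v)\sum_{i=1}^Je^{-u_i-q_i(x)-R_i(v,x)}.
\label{eq:final}
\end{align}
Write $E_r=-\log f_r$ and $\mathcal C_r=\{(\nu^r(z),\xi(z)):z\in\Gamma\}$. The $t$-coordinates show that $\mathcal C_r$ is a smooth simple closed curve.

At the point of $\mathcal C_r$ with parameter $z$,
\[
u_i+q_i+R_i=-\log\alpha_i(z)-V_r(\nu^r(z)).
\]
Hence $f_r=1$ there, and the $J$ terms of \eqref{eq:final} are in the proportions $\alpha_i(z)$. It follows that
\[
\nabla_vE_r=\nabla V_r+(0,\alpha)+F=0,\qquad
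\nabla_xE_r=\sum_i\alpha_i(\nabla q_i+\nabla_xR_i)=0.
\]
So $E_r$ and $\nabla E_r$ vanish identically on $\mathcal C_r$.

We next show that, for $r$ close to $1$,
\begin{align}
E_r\ge c\,\dist(\cdot,\mathcal C_r)^2\qquad\text{on }\R^m\times\HH_0.
\label{eq:growth}
\end{align}
As $r\to1$, we have $E_r\to E$ in $C^2$ on bounded sets and $\mathcal C_r\to\mathcal C_1$ in $C^1$. The function $E$ vanishes on $\mathcal C_1$. By \eqref{eq:model}, and since $\nabla W\ne0$ on $\Gamma$, its Hessian is uniformly positive on the normal spaces of $\mathcal C_1$. This Hessian is also Lipschitz on bounded sets. Hence there are $\varrho,c>0$, independent of $r$ near $1$, such that $E_r$ has second derivative at least $2c$ along every unit-speed normal segment of length $\varrho$ starting on $\mathcal C_r$. Taylor's formula at a nearest point of $\mathcal C_r$ proves \eqref{eq:growth} within distance $\varrho$ of the curve.

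Far from the curve, Lemma~\ref{lem:approx} and \eqref{eq:qsmall} give $E_r\ge(|v|^2+|x|^2)/8-C$, uniformly for $r$ near $1$. This proves \eqref{eq:growth} outside a fixed ball. The remaining points have distance at least $\varrho/2$ from $\mathcal C_1$, so \eqref{eq:model} bounds $E$ below there by a positive constant. Uniform convergence on the ball completes the proof of \eqref{eq:growth}. The global maximizers of $f_r$ are therefore exactly the points of $\mathcal C_r$.

Finally, fix such an $r$ with $[R_i]\le\varepsilon/4$ for all $i$. Let $\sigma^2I$ be the covariance of the components of $G_r$, and substitute $v=\sigma\tilde v$. Expanding $G_r$ writes \eqref{eq:final} as a finite sum of exponentials of quadratic polynomials in $(\tilde v,x)$. Their Hessians are $-(I+K_i)$, where
\[
K_i=\nabla^2\bigl(q_i(x)-\tfrac12|x|^2+R_i(\sigma\tilde v,x)\bigr),\qquad i=1,\dots,J.
\]
By \eqref{eq:hessian}, these operators satisfy \eqref{eq:schatten}. In particular $I+K_i\succeq I/2$, and completing squares puts $f_r$ in the form \eqref{eq:mixture} on $\R^m\times\HH_0\cong\HH$. \qed

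\section{Proofs of the corollaries and Theorem~\ref{thm:positive}}\label{sec:rest}

\begin{proof}[Proof of Corollary~\ref{cor:measure}]
We use the following result of \citet[Theorem~1.1 and Proposition~2.6]{Lambley2023}. Let $\gamma$ be a centered Gaussian measure of full support on a separable Banach space $X$, with Cameron--Martin norm $|\cdot|_\gamma$. Let $\Phi:X\to\R$ be continuous, with $\Phi+a\|\cdot\|_X^2$ bounded below for every $a>0$. Then the strong modes of the probability measure proportional to $e^{-\Phi}\gamma$ are exactly the minimizers of $\frac12|x|_\gamma^2+\Phi(x)$ over the Cameron--Martin space.

Take $f$ from Theorem~\ref{thm:main} with $p=1$ and $\varepsilon<1/J$. Let $K_*$ be the sum of the distinct operators $|K_i|$. It is of trace class, has norm less than $1$, and satisfies $0\preceq K_i+K_*\preceq2K_*$. With $b_i=(I+K_i)\mu_i$ and suitable $a_i>0$,
\[
f(x)=e^{-\frac12\langle x,(I-K_*)x\rangle-\Phi(x)},\qquad
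e^{-\Phi(x)}=\sum_{i=1}^ka_ie^{-\frac12\langle x,(K_i+K_*)x\rangle+\langle b_i,x\rangle}.
\]
Choose an injective trace-class operator $T\succeq K_*+\sum_ib_i\otimes b_i$, and let $X$ be the completion of $\HH$ in the norm $\langle x,Tx\rangle^{1/2}$. The inclusion $\HH\to X$ is Hilbert--Schmidt and has dense range. So $X$ carries a centered Gaussian measure $\gamma$ of full support with Cameron--Martin space $\HH$ and $|x|_\gamma^2=\langle x,(I-K_*)x\rangle$.

Each exponent in $e^{-\Phi}$ extends to a continuous concave quadratic polynomial on $X$. Each summand of $e^{-\Phi}\gamma$ is therefore a positive multiple of a Gaussian measure equivalent to $\gamma$. Moreover, $\Phi$ is continuous and $\Phi\ge-C-\|x\|_X$. The strong modes of the normalized mixture are thus the global maximizers of $f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Keep the mixture $f_r$ fixed. For a large integer $L$, put $N=Le_3$ and $\omega=\omega_N$, and consider
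\[
\widetilde E=E_r+\omega^2\re x_N.
\]
On $\mathcal C_r$ this equals $\omega^3\cos(Lz_1)$. Restrict $\widetilde E$ to a $d$-dimensional coordinate subspace containing the coordinates $v$ and all $x_M$ with $|M|\le C_2L$. By \eqref{eq:omega}, for a large fixed $C_2$, projection onto this subspace moves the points of $\mathcal C_r$ by at most $\omega^2$. Given a large $d$, we can choose $L\ge cd^{1/4}$.

The range of $z_1$ on $\Gamma$ contains at least $cL$ disjoint intervals $|Lz_1-(2j+1)\pi|\le\pi/2$. Each defines a slab in the subspace through $t_1=\artanh(rz_1)$. Projecting a point of $\mathcal C_r$ with $Lz_1=(2j+1)\pi$ gives a point of the slab where $\widetilde E\le C\omega^4-\omega^3$.

Now take a boundary point of the slab, at distance $D$ from $\mathcal C_r$. A nearest point of $\mathcal C_r$ has $|\cos(Lz_1)|\le CLD$. Since $L\omega$ is bounded, \eqref{eq:growth} gives
\[
\widetilde E\ge cD^2-\omega^2D-C\omega^3LD\ge-C\omega^4.
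\]
For large $L$, the coercive function $\widetilde E$ thus attains its minimum over each slab in the interior. So $e^{-\widetilde E}$ has at least $cL$ local maxima. In the coordinates $(\tilde v,x)$ it is a $k$-component mixture whose operators are compressions of the $K_i$, so \eqref{eq:schatten} still holds. The linear and constant terms of its exponents are bounded independently of $d$, which bounds the centers and weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
We use the theorem of \citet{Okuno2026} and \citet{AR2026} that $\Crit(f)$ is finite when $\dim\HH<\infty$. Assume then that $\dim\HH=\infty$. Put $A_i=I+K_i$ and $x(\alpha)=(\sum_i\alpha_iA_i)^{-1}\sum_i\alpha_iA_i\mu_i$. Let $\pi_i(x)$ be the $i$th term of \eqref{eq:mixture} divided by $f(x)$. As in \citet{RayLindsay2005}, the map $\alpha\mapsto x(\alpha)$ is a bijection from the solutions of $\alpha=\pi(x(\alpha))$ in the probability simplex onto $\Crit(f)$. This equation is real analytic near the simplex and has no solution on its boundary. For $k=2$ it is a nontrivial analytic equation on a compact interval, which proves (i).

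For (ii), consider mixtures $g$ on $\R^{d^2}$ with at most $d$ components, with weights and precision eigenvalues in $[1/d,d]$, and with centers of norm at most $d$. Consider also compact connected sets $S$ of diameter at least $1/d$ in the closed ball of radius $d$. The pairs $(g,S)$ form a compact space, when the sets carry the Hausdorff metric. The function $\max_S|\nabla g|$ is continuous on this space, and it is positive by the finite-dimensional theorem. Let $\gamma_d>0$ be its minimum, and put $\varepsilon_d=\min(\gamma_d,1)/d$.

Suppose that (ii) holds and $\Crit(f)$ is infinite. The solutions $\alpha$ form an infinite compact real-analytic set. As in the argument of \citet{Wang2026}, curve selection \citep{Lojasiewicz1965} shows that this set contains a compact arc. Its image under $x(\cdot)$ has positive diameter.

For large $d$ as in (ii), replace each $K_i$ by a spectral truncation of rank less than $d$, with error at most $\varepsilon_d$. The ranges of the truncations and the centers lie in a subspace of dimension $d^2$. Let $g$ be the truncated mixture restricted to this subspace. The truncated version of $x(\alpha)$ takes values in the subspace and differs from $x(\alpha)$ by at most $C\varepsilon_d$, where $C$ depends only on $f$. It maps the arc to a set $S$ on which $|\nabla g|\le C\varepsilon_d$. For large $d$ the pair $(g,S)$ is admissible. Hence $\gamma_d\le C\gamma_d/d$ for infinitely many $d$, a contradiction.
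\end{proof}

\section{Conclusion}
Finiteness of the critical set holds for homoscedastic Gaussian mixtures in any Hilbert space. For heteroscedastic mixtures it can fail, even when the components are mutually equivalent and their precisions differ by arbitrarily small operators in a given Schatten class. The least number of components in such an example is at least three. Its value remains open, as does the exact rate of decay of singular values that guarantees finiteness.

\end{document}
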